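\documentclass[10pt,aps,prl,twocolumn,longbibliography,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,stmaryrd}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\prlsection}[1]{{\em {#1}.---}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{Explicit Keyless Decoding of Quantum List Codes beyond the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum list code narrows an adversarial error down to $L$ candidates, and a tag of $m$ extra qubits lets the receiver choose among them. To our knowledge, earlier explicit tags need either a secret key or $L\lesssim\sqrt{2^m}$. We pass this barrier with no key and no computational assumption. For an $n$-qubit message, error $\epsilon$ and any $0<\alpha\le1$, our tag has at most $(1+\alpha)\log_2L+O(\alpha^{-1}\log(n/\epsilon))$ qubits, provided $n$ exceeds a constant times $\alpha^{-2}\log L+\alpha^{-3}\log(n/\epsilon)$. One encoder, which uses private coins and runs in time $\poly(n)$, serves every stabilizer list code and withstands coherent superpositions of its errors. Given the list, decoding takes time $\poly(n,L)$. When $\log(n/\epsilon)\ll\log L\ll n$, the tag length is $(1+o(1))\log_2L$. This is optimal even among keyed schemes, and it is half of what keyless classical codes need against bit flips alone. In the same range we obtain one explicit code that meets the quantum Hamming bound, to leading order in the redundancy, for all sets of $L$ Pauli errors.
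\end{abstract}

\maketitle

An opponent who attacks a quantum link may know its design and may have watched it for a long time. Exact error correction withstands such an opponent only up to half the code distance~\cite{KL}. Approximate correction reaches further~\cite{CGS}, and list decoding offers a general route to it~\cite{LS,BGG}. The syndrome of an outer code leaves at most $L$ candidate errors, and an inner layer of $m$ redundant qubits, the \emph{tag}, decides among them. Outer codes continue to improve~\cite{JM,GJS}. This work concerns the tag: how short can it be, and does it need a secret?

Leung and Smith~\cite{LS} and Bergamaschi, Golowich and Gunn~\cite{BGG} use a secret key. With a fresh key for each message, about $\log L$ tag qubits suffice. The latter authors can also send the key inside the block, for errors of bounded weight, by enlarging every symbol. Arvind, Bansal, Koh, Haug and Bharti~\cite{ABKHB} use pseudorandom unitaries in order to reuse the key against efficient adversaries. Their Theorem~2, our starting point, gives infidelity $L\,2^{-m/2+\mathrm{polylog}(n)}$ for $L=\poly(n)$, and so requires $m>2\log L$.

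Explicit tags without a key come from Bergamaschi's Pauli manipulation detection (PMD) codes~\cite{Ber}, whose code space has overlap at most $\mu$ with each of its Pauli translates. A coherent attack can add up $L$ such overlaps. Since $\mu\gtrsim2^{-m/2}$ for every code~\cite{IY}, the condition $L\mu<1$ again forces $m\gtrsim2\log L$, however good the PMD code is. We call this the square-root barrier. Haar random codes do pass it, as Ma, Tan and Wright showed~\cite{MTW}, but they have no efficient encoder.

Here we give an explicit keyless tag with $m=(1+o(1))\log L$ whenever $\log(n/\epsilon)=o(\log L)$ and $\log L=o(n)$, and we show that no tag is asymptotically shorter. Compared with Ref.~\cite{ABKHB}, the coefficient of $\log L$ is halved, lists may have any subexponential size, and the adversary may have unbounded computing power. We do not improve the coefficient of $\log(1/\epsilon)$, which is a larger constant in our bound. The saving in length therefore concerns lists that are large compared with a fixed power of $n/\epsilon$.

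\prlsection{Quantum list codes}
Logarithms are binary. Pauli operators are taken up to phase and written $X^aZ^b$, with binary vectors $a,b$.

\begin{definition}[Quantum list codes~\cite{BGG}]
A stabilizer code is $L$-QLD for a set $\mathcal E$ of Pauli errors if, for each syndrome, the members of $\mathcal E$ with that syndrome lie in at most $L$ cosets of the stabilizer group.
\end{definition}

\begin{definition}[Tags]\label{def:tag}
An $(n,m,L,\epsilon)$ tag is a channel $\mathrm{Enc}$ from $n$ to $N=n+m$ qubits with the following property. For every $\llbracket n',N\rrbracket$ stabilizer code $Q$, with encoder $\mathrm{Enc}_Q$, and every set $\mathcal E$ for which $Q$ is $L$-QLD, there is a decoder $\mathrm{Dec}$ such that
\begin{equation}\label{eq:error}
\tfrac12\|\mathrm{Dec}\circ\mathcal A\circ\mathrm{Enc}_Q\circ\mathrm{Enc}-\mathrm{id}\|_\diamond\le\epsilon
\end{equation}
for all channels $\mathcal A$ with Kraus operators in $\operatorname{span}\mathcal E$. In a \emph{keyed} tag, $\mathrm{Enc}$ and $\mathrm{Dec}$ share a random key that is independent of $\mathcal A$, and the composite channel is averaged over it.
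\end{definition}

Once the receiver has inverted the Clifford encoder of $Q$, the attack is an isometry
\begin{equation}\label{eq:attack}
\ket\varphi\mapsto\sum_s\sum_{P\in\Lambda_s}P\ket\varphi\otimes\ket s\ket{e_{s,P}}
\end{equation}
on the $N$ logical qubits (Lemma~\ref{lem:logical}). Here $s$ is the syndrome, $\Lambda_s$ is a known list of at most $L$ distinct Pauli operators, and the $\ket{e_{s,P}}$ are unknown vectors of the environment. These vectors need not be orthogonal.

\prlsection{Three explicit ingredients}
A distribution on bit strings is \emph{$\zeta$-biased} if every nontrivial character has mean at most $\zeta$ in absolute value. The End Matter fixes the small parameters $\delta,\beta,\eta,\zeta$ and the integers $\Delta,r,D,M$ used below. It makes $\log M$ slightly larger than $\log L$, while $\Delta$, $r$ and $\log D$ only contribute to the overhead.

The first ingredient is a reversible \emph{spreading channel} $\mathcal W$ from $n$ to $n+r$ qubits, built on the uncertainty relations of Fawzi, Hayden and Sen~\cite{FHS}. For every input $\rho$ there is a $\zeta$-biased distribution $\nu$ such that
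\begin{equation}\label{eq:spread}
\sum_c\bra c\mathcal W(\rho)\ket c\,F(c)\le\delta+2^\Delta\,\E_{c\sim\nu}F(c)
\end{equation}
for all functions $F$ with values in $[0,1]$. The basis label $c$ can therefore act as a long random seed, at a cost of only $r$ qubits.

The second is a family of $D$ subspaces $H_k\subset\F_2^N$ of size $M$, taken from the lossless expanders of Guruswami, Umans and Vadhan~\cite{GUV}. Such objects yield classical codes for arbitrary additive noise when $k$ is known to both parties~\cite{Che,BZ}. Our receiver is not told $k$.

The third is a family of sign functions $\sigma_k:\F_2^N\to\{\pm1\}$. A few translates of these functions look independent when they are evaluated at a $\zeta$-biased point.

\prlsection{Protocol}
Let $\iota_k$ be a linear isomorphism from $\F_2^{n+r}$ onto a complement of $H_k$. The sender applies $\mathcal W$, draws $k$ uniformly, applies the isometry
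\begin{equation}\label{eq:V}
V_k\ket c=\frac1{\sqrt M}\sum_{z\in\iota_k(c)+H_k}\sigma_k(z)\ket z ,
\end{equation}
and discards $k$. The tag length is $m=r+\log M$.

The receiver measures $s$ and obtains the list $\Lambda=\Lambda_s$. Call $X^aZ^b$ and $X^{a'}Z^{b'}$ \emph{$k$-equivalent} if $a=a'$ and $b+b'\in H_k^\perp$. Such errors send the image of $V_k$ to the same subspace, so no test separates them. The receiver therefore orders $\Lambda$ and keeps only the first member of each class, its \emph{$k$-leader}. A \emph{hypothesis} is a pair $(k,P)$ in which $P$ is a $k$-leader. Summing over hypotheses, define
\begin{equation}\label{eq:T}
T=\sum_{k,P}PV_k\otimes\bra{k,P},\qquad G=T^\dagger T .
\end{equation}
Thus $G$ is the Gram matrix of the \emph{columns} $PV_k\ket c$. Where $G$ is close to the identity, inverting $T$ recovers the message.

Algorithm~\ref{alg} performs this inversion by oblivious amplitude amplification~\cite{BCCKS,GSLW}. Let $\tau\ge1$ be the least integer with $\theta_0:=\pi/(4\tau+2)\le(DL)^{-1/2}$. Let the unit vector $\ket\Omega$ have amplitude $\sin\theta_0$ on each hypothesis and its remaining weight on a dummy symbol. Define the isometries
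\begin{equation}\label{eq:J}
J_0=I\otimes\ket\Omega,\quad J_1=\sum_{k,P}PV_k\otimes\ket{k,P}\!\bra{k,P},
\end{equation}
and the projectors $\Pi_j=J_jJ_j^\dagger$.

\begin{algorithm}[t]
\caption{Keyless unique decoding}\label{alg}
\KwData{Corrupted $n'$-qubit state; a code $Q$ that is $L$-QLD for $\mathcal E$}
\KwResult{An $n$-qubit state}
Invert the encoder of $Q$, measure $s$ and compute $\Lambda_s$\;
Order $\Lambda_s$ as in Proposition~\ref{prop:leaders} and find the hypotheses\;
Append $\ket\Omega$ and apply $[(2\Pi_0-I)(I-2\Pi_1)]^\tau$\;
Measure $\Pi_1$; on failure, output a fixed state\;
Apply $J_1^\dagger$, discard the hypothesis and undo $\mathcal W$\;
\end{algorithm}

\prlsection{Correctness of the protocol}
Two things could go wrong. The attack might put much of its weight on errors that are not leaders, or the columns of $T$ might be far from orthonormal. A good ordering prevents the first.

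\begin{proposition}\label{prop:leaders}
Every list of at most $L$ distinct Pauli operators can be ordered, in time $\poly(n,L,D)$, so that each member is a $k$-leader for at least $(1-2\beta)D$ values of $k$.
\end{proposition}
\begin{proof}
By expansion, each sublist has a member that rarely collides with the others. We place it last and repeat. See Appendix~\ref{app:leaders}.
\end{proof}

For the second, write $G_{kk'}$ for the part of $G$ with coins $k$ and $k'$. Each column with coin $k$ is supported on one coset of $H_k$. Hence $G_{kk'}$ is block diagonal, with one block for each coset $z+H_k+H_{k'}$. Let $Y_{kk'}(z)$ be this block, with the identity subtracted if $k=k'$. The coset has at most $M^2$ points, and its position supplies enough randomness to control the block in operator norm.

\begin{proposition}\label{prop:gram}
For every ordered list of at most $L$ distinct Pauli operators, all $k,k'$, and every $\zeta$-biased random $z\in\F_2^N$,
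\begin{equation}
\Pr\bigl[\|Y_{kk'}(z)\|>\eta\bigr]\le\beta/D .
\end{equation}
\end{proposition}
\begin{proof}
With independent signs, the moments of the block scale as powers of $\sqrt{L/M}$, whereas adding overlaps would give $L/\sqrt M$. Our explicit signs reproduce these moments. See Appendix~\ref{app:gram}.
\end{proof}

The spreading channel keeps every message away from the exceptional blocks. This leads to the main result.

\begin{theorem}[Keyless unique decoding of list codes]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\alpha\le1$, $0<\epsilon\le1/2$, $L\ge2$ and
\begin{equation}\label{eq:range}
n\ge C\left(\alpha^{-2}\log L+\alpha^{-3}\log\frac n\epsilon\right).
\end{equation}
Then there is an $(n,m,L,\epsilon)$ tag with
\begin{equation}\label{eq:main}
m\le(1+\alpha)\log L+\frac C\alpha\log\frac n\epsilon .
\end{equation}
Its encoder is constructed deterministically in time $\poly(n)$ and runs in time $\poly(n)$ with private coins. Given $\Lambda_s$, the decoder runs in time $\poly(n,L)$ and uses $O(L^{1/2+\alpha})$ reflections.
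\end{theorem}
\begin{proof}
Appendix~\ref{app:main} gives the full argument, which has three steps.
\begin{enumerate}
\item The received state is $T\ket\xi$ for a unit vector $\ket\xi$. By Proposition~\ref{prop:leaders} and Eq.~(\ref{eq:spread}), $\ket\xi$ is on average close to a product of the message with an auxiliary vector.
\item By Proposition~\ref{prop:gram} and Eq.~(\ref{eq:spread}), this product is close to a vector that $G$ nearly fixes.
\item Amplitude amplification inverts $T$ on such vectors.
\end{enumerate}
If $\log L=O(\alpha^{-1}\log(n/\epsilon))$, Bergamaschi's code already satisfies Eq.~(\ref{eq:main}). There we use it in place of Eq.~(\ref{eq:V}), with $D=1$, so that the decoder stays fast for very small $\epsilon$.
\end{proof}

\prlsection{One approximate code for all small Pauli error sets}
The code with no stabilizers is $L$-QLD for every set of $L$ errors. A tag is thus an approximate error-correcting code in its own right, and its encoder does not depend on the noise.

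\begin{corollary}\label{cor}
Suppose $\epsilon\le1/2$, $\log(n/\epsilon)=o(\log L)$ and $\log L=o(n)$. For large $n$ there is an explicit polynomial-time encoder of $n$ qubits into $n+(1+o(1))\log L$ qubits such that, for every set $\mathcal E$ of at most $L$ Pauli operators, one decoder corrects all channels with Kraus operators in $\operatorname{span}\mathcal E$ with error at most $\epsilon$.
\end{corollary}
\begin{proof}
Let $\alpha^2$ be the larger of $\log(n/\epsilon)/\log L$ and $2C(\log L)/n$. Then $\alpha\to0$, Eq.~(\ref{eq:range}) holds, and $m\le(1+\alpha+C\alpha)\log L$.
\end{proof}

The quantum Hamming bound for $L$ errors is $m\ge\log L$. For Pauli errors in the stated range, Corollary~\ref{cor} thus matches the redundancy of Haar random codes~\cite{MTW} to leading order. Exponentially large sets are also covered, with some slack. For $L=2^{\gamma n}$ and a small constant $\gamma$, the choice $\alpha=\sqrt{2C\gamma}$ gives $m\le(\gamma+O(\gamma^{3/2}))n$ with $\epsilon=2^{-\Omega(\gamma^2n)}$.

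\prlsection{Lower bounds}
A key cannot improve the leading term of Eq.~(\ref{eq:main}), and a term of order $\log(1/\epsilon)$ is necessary.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $L\ge2$ and $0<\epsilon\le1/192$. Every $(n,m,L,\epsilon)$ tag, keyed or not, has $m\ge\log\bigl((L-1)/\epsilon\bigr)-8$.
\end{theorem}

For classical codes without a key, the square-root barrier is a true limit. We record this for comparison. The argument uses the symmetrization attack familiar from arbitrarily varying channels~\cite{CN}; see also Ref.~\cite{BZ} on universal codes without shared randomness.

\begin{proposition}\label{prop:classical}
Let $n\ge6$, $L\ge2$ and $\epsilon<1/4$. Consider an encoder from $n$ to $n+m$ bits with private coins. Suppose that for each set of at most $L$ additive errors, some decoder recovers every message from every error in the set with probability at least $1-\epsilon$. Then $m\ge2\log L-6$.
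\end{proposition}

Both statements are proved in Appendix~\ref{app:lower}.

\prlsection{Discussion}
In the range of Corollary~\ref{cor}, passing from list decoding to unique decoding costs $(1+o(1))\log L$ qubits. Neither secrecy nor a random choice of code is needed to reach this cost. Equation~(\ref{eq:V}) suggests why qubits do better than bits: the superposition over a coset randomizes the codeword, and its relative phases carry the check without taking further space.

Three questions remain open. The first is whether an explicit keyless tag can reach $(1+o(1))\log(L/\epsilon)$ when $\log L$ and $\log(1/\epsilon)$ are comparable. The second is whether Corollary~\ref{cor} extends to every constant rate, since our proof needs a message much longer than the tag. The third is which structured lists of superpolynomial size can be decoded with this tag in time $\poly(n)$.

\onecolumngrid
\section*{End Matter}

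\prlsection{Adversarial noise}
Definition~\ref{def:tag} covers the adversary of Ref.~\cite{ABKHB}, who studies copies of code states and then picks a channel with Kraus operators in $\operatorname{span}\mathcal E$. The coins are fresh in each round and Eq.~(\ref{eq:error}) holds for every such channel. The error per round is therefore at most $\epsilon$, whatever the number of copies and the time spent on them. The message may be entangled with a reference system, but the adversary does not act on that system.

\begin{lemma}\label{lem:logical}
Every attack allowed by Definition~\ref{def:tag} has the form of Eq.~(\ref{eq:attack}), with lists that depend only on $Q$ and $\mathcal E$. Moreover,
\begin{equation}\label{eq:TP}
\sum_{s,a}\Bigl\|\sum_{b:\,X^aZ^b\in\Lambda_s}(-1)^{b\cdot z}\ket{e_{s,X^aZ^b}}\Bigr\|^2=1\quad\text{for all }z\in\F_2^N,
\qquad\text{and}\qquad\sum_{s,P}\|e_{s,P}\|^2=1 .
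\end{equation}
\end{lemma}
\begin{proof}
The channel has a dilation $\sum_{E\in\mathcal E}E\otimes\ket{e_E}$. If $U_Q$ is the Clifford encoder, then $U_Q^\dagger EU_Q\ket\varphi\ket0$ equals $P_E\ket\varphi\ket s$ up to a phase, where $P_E$ is a Pauli operator and $s$ is the syndrome of $E$. Errors in one stabilizer coset give the same $P_E$, so collecting terms yields Eq.~(\ref{eq:attack}). The first identity says that the image of $\ket z$ has norm one. Averaging it over $z$ gives the second.
\end{proof}

\prlsection{Quoted results}
We use five results from the literature. The first is a weakened form of the explicit short-key uncertainty relation of Ref.~\cite[Sec.~2.4]{FHS}, which adapts an embedding of Indyk~\cite{Ind}.

\begin{fact}\label{f:FHS}
There is a constant $c_0$ such that, for $0<\gamma<1/2$ and $u\ge c_0\log(u/\gamma)$, there are $u$-qubit unitaries $U_j$, indexed by the bit strings of some length at most $c_0\log(u/\gamma)$, with the following properties. A circuit for $U_j$ is computable in time $\poly(u)$. For every state $\rho$, the outcome of measuring the first $\lceil u/10\rceil$ qubits of $U_j\rho U_j^\dagger$ has total variation distance at most $\gamma$ from uniform, on average over $j$.
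\end{fact}

\begin{fact}[{\cite[Theorem 3.3]{GUV}}]\label{f:GUV}
Let $f_*$ be irreducible of degree $N$ over $\F_D$, and let $g,p$ be positive integers. For $k\in\F_D$ and a polynomial $f$ of degree less than $N$, put $\Gamma_k(f)=\bigl((f^{g^i}\bmod f_*)(k)\bigr)_{i=0}^{p-1}$. Every set $S$ of at most $g^p$ such polynomials satisfies $\sum_k|\Gamma_k(S)|\ge\bigl(D-(N-1)(g-1)p\bigr)|S|$.
\end{fact}

\begin{fact}[Weil bounds; see \cite{MM}]\label{f:weil}
Let $q$ be a power of two and $\chi(x)=(-1)^{\operatorname{Tr}x}$ on $\F_q$. If $f$ is a polynomial of odd degree $d$, then $|\sum_x\chi(f(x))|\le(d-1)\sqrt q$. If $f(x)=\sum_{i=1}^j\rho_i/(x+x_i)$ with $j\ge1$, distinct $x_i$ and nonzero $\rho_i$, then $|\sum_{x\notin\{x_i\}}\chi(f(x))|\le(2j-2)\sqrt q+1$.
\end{fact}

\begin{fact}[Noncommutative Khintchine and decoupling inequalities; see \cite{Rau}]\label{f:NCK}
Let $x_w,x'_w$ be independent uniform signs, $p$ a positive integer, and $\|\cdot\|_{2p}$ the Schatten norm. For matrices $A_w$ and $A_{ww'}$,
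\[
\E\Bigl\|\sum_wx_wA_w\Bigr\|_{2p}^{2p}\le p^p\bigl(\|\mathrm{row}(A_w)\|_{2p}^{2p}+\|\mathrm{col}(A_w)\|_{2p}^{2p}\bigr),
\]
where $\mathrm{row}$ and $\mathrm{col}$ arrange the $A_w$ in a block row and a block column, and
\[
\E\Bigl\|\sum_{w\ne w'}x_wx_{w'}A_{ww'}\Bigr\|_{2p}^{2p}\le4^{2p}\,\E\Bigl\|\sum_{w\ne w'}x_wx'_{w'}A_{ww'}\Bigr\|_{2p}^{2p}.
\]
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{Ber}}]\label{f:PMD}
For sufficiently large $N$ and $m'$ with $m'\mid N$, there is an explicit, efficiently implementable isometry $V$ from $N-m'$ to $N$ qubits with $\|V^\dagger PV\|\le2\sqrt N\,2^{-m'/4}$ for every Pauli operator $P\ne I$.
\end{fact}

\prlsection{Parameters}
Round $L$ up to a power of two, $L=2^\ell$, and put $\kappa=\log(n/\epsilon)$. Let $p=\lceil C_1/\alpha\rceil$, where $C_1\ge4$ is an absolute constant fixed below. We take $C$ large enough that Eq.~(\ref{eq:range}) implies $p\le n$. Set
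\[
\delta=\frac{\epsilon^4}{400},\qquad\Delta=\Bigl\lceil c_0\log\frac{n^2}\delta\Bigr\rceil,\qquad\beta=\delta\,2^{-\Delta},\qquad g=2^{\lceil\ell/p\rceil}.
\]
Let $D$ be the least power of two with $D\ge2npg/\beta$, and let $\eta=\delta/D$. Let $M$ be the least power of two with
\begin{equation}\label{eq:M}
M\ge D^p\qquad\text{and}\qquad M\ge L^{1+4/p}\Bigl(\frac{16p^2}{\eta^2}\Bigr)^2\,\frac{5D}\beta .
\end{equation}
Finally put
\[
t=6p\log M,\qquad v=16pt,\qquad\zeta=2^{-7pt}.
\]

These choices give $\log D\le\ell/p+C_2\kappa$ and $\log M\le\ell+O(\ell/p+p\kappa)$. Here $C_2$ and the implied constant are absolute and do not depend on $C_1$. Appendix~\ref{app:spread} constructs $\mathcal W$ with $r=O(\kappa\log(2v/\kappa))$. Since $v/\kappa=O\bigl(p^3(1+\ell/(p\kappa))\bigr)$, we have $r=O(\ell/p+p\kappa)$, and so
\begin{equation}\label{eq:count}
m=r+\log M\le\ell+O(\ell/p+p\kappa).
\end{equation}
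Fix $C_1$ so that the term in $\ell/p$ is at most $\alpha\ell$. For large enough $C$, Eq.~(\ref{eq:count}) then gives Eq.~(\ref{eq:main}), and Eq.~(\ref{eq:range}) gives $v=96p^2\log M\le n$ and $m\le n$. In particular $2t\le N\le2n$.

\prlsection{Subspaces and signs}
Regard $b\in\F_2^N$ as a polynomial over $\F_D$ with coefficients in $\{0,1\}$. As $g$ is a power of two, the map $\Gamma_k$ of Fact~\ref{f:GUV} is $\F_2$-linear. Its binary matrix has $p\log D\le\log M$ rows. Extend their span by standard basis vectors to a subspace $H_k$ of size $M$. Then
\begin{equation}\label{eq:perp}
b\in H_k^\perp\quad\Longrightarrow\quad\Gamma_k(b)=0 .
\end{equation}

For the signs, cut $z\in\F_2^N$ into blocks $z_*,z_0,z_1,\dots,z_d\in\F_{2^t}$, appending as few zeros as possible to make $d$ odd. The blocks $z_*$ and $z_0$ contain no padding, and $d+1\le N$. Fix $D$ distinct nonzero elements $\omega_k\in\F_{2^t}$. With the convention $1/0=0$, put
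\begin{equation}\label{eq:sign}
h(z)=z_*+z_0^{d+2}+\sum_{i=1}^dz_iz_0^i,\qquad\sigma_k(z)=\chi\bigl(\omega_k/h(z)\bigr).
\end{equation}
The polynomial $h$ is the check of the algebraic manipulation detection code of Cramer \emph{et al.}~\cite{CDFPW}.

The fields and the polynomial $f_*$ are found deterministically in time $\poly(n)$~\cite{Sho}. The isometry $V_k$ consists of Hadamard gates on $\log M$ fresh qubits, an invertible binary linear map and the phase $\sigma_k$. It therefore has a circuit of size $\poly(n)$, also when controlled on $k$. We count arbitrary one- and two-qubit gates at unit cost.

\clearpage
\appendix
\setcounter{secnumdepth}{2}
\begin{center}\textbf{\large Appendix}\end{center}

The appendices construct the spreading channel, prove the two propositions behind the decoder, and then prove the main theorem and the lower bounds.

\section{The spreading channel}\label{app:spread}

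\begin{lemma}
There is a channel $\mathcal W$ from $n$ to $n+r$ qubits, with $r=O(\kappa\log(2v/\kappa))$, that satisfies Eq.~(\ref{eq:spread}). Both $\mathcal W$ and a channel that inverts it exactly run in time $\poly(n)$.
\end{lemma}
\begin{proof}
Split the message into a register $y$ of $v$ qubits and a register $x$ of $n-v$ qubits. Initially all qubits of $y$ are active. While the number $u$ of active qubits exceeds $\Delta$, apply to them a random unitary from Fact~\ref{f:FHS} with $\gamma=\delta/n$, and retire the first $\lceil u/10\rceil$ of them. There are $O(\log(2v/\kappa))$ rounds, and at most $n$. Each uses $O(\kappa)$ fresh random bits. Write all these bits in a new register $j$ of length $r$. Finally apply
\[
\ket{j,y,x}\mapsto\ket{j,y,x+\Phi(y)},
\]
where $\Phi(y)$ consists of the first $n-v$ bits of $(y^3,y^5,y^7,\dots)$, computed in $\F_{2^v}$. Every step can be undone by reading $j$.

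Suppose that all qubits are measured just before the last step. Let $\pi$ be the law of $x$. In each round the seed is independent of $x$, of the earlier seeds and of the bits retired earlier. Retired qubits are not touched by later rounds. We may thus apply Fact~\ref{f:FHS} to the conditional state of the active qubits, and add the errors. Hence the joint law of $j$, the retired bits and $x$ is within total variation distance $\delta$ of uniform $\times$ uniform $\times\ \pi$.

Put $F'(j,y,x)=F(j,y,x+\Phi(y))$. Let $\bar F$ be the maximum of $F'$ over the at most $\Delta$ bits of $y$ that were never retired. It takes values in $[0,1]$ and is at most $2^\Delta$ times the average of $F'$ over those bits. The left side of Eq.~(\ref{eq:spread}) is at most the mean of $\bar F$. It is therefore at most $\delta+2^\Delta\E_\nu F$, where $\nu$ is the law of $(j,y,x+\Phi(y))$ for independent uniform $j,y$ and $x\sim\pi$.

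The bias of $\nu$ follows from the usual estimate for dual BCH codes. A character that involves $j$ has mean zero. For fixed $x$, any other nontrivial character equals $\pm\chi(f(y))$, where $f$ is a nonzero combination of $y,y^3,y^5,\dots$ of degree at most $2n+1$. By Fact~\ref{f:weil} its mean is at most $2n2^{-v/2}=2n2^{-8pt}\le\zeta$ in absolute value, since $2^t\ge2n$.
\end{proof}

\section{Leaders and Gram blocks}

\subsection{Proof of Proposition~\ref{prop:leaders}}\label{app:leaders}

Errors with different $X$ parts are never equivalent, so we treat each value of $a$ separately. Let $S$ be a nonempty set of at most $L\le g^p$ vectors $b$. Since $Ngp\le\beta D$, Fact~\ref{f:GUV} gives
\[
\sum_k\bigl(|S|-|\Gamma_k(S)|\bigr)\le\beta D|S| .
\]
Say that $b\in S$ collides at $k$ if another member of $S$ has the same image under $\Gamma_k$. A fibre of size $j\ge2$ contains $j\le2(j-1)$ colliding members. So there are at most $2\beta D|S|$ colliding pairs $(b,k)$, and some $b$ collides for at most $2\beta D$ values of $k$. Find such a $b$ by exhaustive search, put it last, and order $S\setminus\{b\}$ in the same way. By Eq.~(\ref{eq:perp}), a member that is not a $k$-leader collides at $k$ with an earlier member. This happens for at most $2\beta D$ values of $k$. \qed

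\subsection{Proof of Proposition~\ref{prop:gram}}\label{app:gram}

Fix $k$ and $k'$, which may be equal. We first show that the signs are nearly independent.

\begin{lemma}\label{lem:signs}
Let $S\subset\{k,k'\}\times\F_2^N$ be a nonempty set of at most $4p$ pairs, and let $\sigma_S(z)=\prod_{(l,w)\in S}\sigma_l(z+w)$. If $z$ is $\zeta$-biased, then $|\E\,\sigma_S(z)|\le M^{-2p}$.
\end{lemma}
\begin{proof}
First let $z$ be uniform. For $w\ne w'$, the sum $h(z+w)+h(z+w')$ does not involve $z_*$. For any fixed $z_1,\dots,z_d$ it is a nonzero polynomial in $z_0$ of degree at most $d+1\le N$. Indeed, if $w_0\ne w'_0$, the coefficient of $z_0^{d+1}$ is $w_0+w'_0$, because $d$ is odd. If $w_0=w'_0$, the polynomial is $w_*+w'_*+\sum_i(w_i+w'_i)(z_0+w_0)^i$.

There are at most $8p^2$ pairs of shifts in $S$. So, except with probability $8p^2N2^{-t}$ over the blocks other than $z_*$, the elements $x_w=h(z+w)+z_*$ are distinct for the distinct shifts $w$ in $S$. In that case
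\[
\sigma_S(z)=\chi\Bigl(\sum_w\frac{\rho_w}{z_*+x_w}\Bigr),
\]
where each $\rho_w$ is $\omega_k$, $\omega_{k'}$ or, only if $k\ne k'$, their sum. All $\rho_w$ are nonzero. With $j\le4p$ poles, Fact~\ref{f:weil} bounds the sum over $z_*$ by $(2j-2)2^{t/2}+1+j\le12p\,2^{t/2}$. Thus, for uniform $z$,
\[
|\E\,\sigma_S(z)|\le20p^2N\,2^{-t/2}=20p^2NM^{-3p}\le\tfrac12M^{-2p},
\]
where we used $M\ge D^4\ge40p^2N$.

Now let $\|f\|_A$ be the sum of the absolute values of the Fourier coefficients of $f$. This norm is submultiplicative and invariant under translation. The indicator of $z_0=y$ has norm one. On that set $\sigma_l$ agrees with a $\pm1$-valued function of $t$ affine forms over $\F_2$, and such a function has norm at most $2^{t/2}$. Summing over $y$ gives $\|\sigma_l\|_A\le2^{3t/2}$, and so $\|\sigma_S\|_A\le2^{6pt}$. Passing from uniform to $\zeta$-biased $z$ therefore changes the mean by at most $\zeta2^{6pt}=2^{-pt}\le\frac12M^{-2p}$.
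\end{proof}

Next we write the block as a quadratic polynomial in the signs. Put $H=H_k+H_{k'}$, so that $|H|\le M^2$. The columns with coin $k$ that are supported in $z+H$ are indexed by $i=(P,B)$, where $P=X^aZ^b$ is a $k$-leader and $B\in H/H_k$. The column with this index is
\[
\frac{(-1)^{b\cdot(z+a)}}{\sqrt M}\sum_{u\in B}(-1)^{b\cdot u}\,\sigma_k(z+u+a)\ket{z+u}.
\]
The sign in front does not affect the singular values of $Y_{kk'}(z)$, and we drop it. Use primes for the coin $k'$, and put $x_w=\sigma_k(z+w)$ and $x'_w=\sigma_{k'}(z+w)$. The Gram entry at $(i,i')$ is
\begin{equation}\label{eq:entry}
\frac1M\sum_{u\in B\cap B'}(-1)^{(b+b')\cdot u}\,x_{u+a}\,x'_{u+a'} .
\end{equation}
Distinct $k$-leaders $X^aZ^{b_1}$ and $X^aZ^{b_2}$ have $b_1+b_2\notin H_k^\perp$, and hence
\begin{equation}\label{eq:orth}
\sum_{u\in B}(-1)^{(b_1+b_2)\cdot u}=0\qquad\text{for each coset }B\text{ of }H_k .
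\end{equation}
If $k=k'$, the entries with $a=a'$ therefore form exactly the identity matrix that is subtracted. In both cases we obtain
\[
Y=\sum_{w,w'}x_wx'_{w'}A_{ww'},
\]
with coefficients $(A_{ww'})_{ii'}$ that do not depend on $z$. There is one nonzero coefficient for each triple $(P,P',u)$ with $u\in H$, subject to $a\ne a'$ if $k=k'$. Its value is $(-1)^{(b+b')\cdot u}/M$, and its position is
\begin{equation}\label{eq:pos}
i=(P,u+H_k),\qquad i'=(P',u+H_{k'}),\qquad w=u+a,\qquad w'=u+a' .
\end{equation}
If $k=k'$, then $x'=x$ and $A_{ww}=0$.

The next estimate iterates the Khintchine inequality, a method of Haagerup and Pisier~\cite{HP} that is also used for structured random matrices~\cite{Rau}. The case $k=k'$ is a relative of the conditioning bound for Gabor systems with a random window~\cite{PR}.

\begin{lemma}\label{lem:chaos}
Replace the $x_w$ and $x'_w$ by independent uniform signs, keeping $x'=x$ if $k=k'$. Then
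\[
\E\|Y\|_{2p}^{2p}\le4LM\,(16p^2L/M)^p .
\]
\end{lemma}
\begin{proof}
If $k=k'$, first decouple $x'$ from $x$, at the cost of a factor $4^{2p}$. Apply the Khintchine inequality in $x$. The resulting block row and block column are linear in $x'$, so we can apply it again to each. This gives
\[
\E\|Y\|_{2p}^{2p}\le(16p^2)^p\sum_{j=1}^4\|K_j\|_{2p}^{2p},
\]
where the matrices $K_j$ arrange the coefficients with the following row and column indices:
\[
K_1:\ (i,w)\,|\,(i',w'),\qquad K_2:\ (i,w')\,|\,(i',w),\qquad K_3:\ i\,|\,(i',w,w'),\qquad K_4:\ (i,w,w')\,|\,i' .
\]

In $K_1$ and in $K_2$, a row index together with $P'$ determines the triple $(P,P',u)$, by Eq.~(\ref{eq:pos}). So does a column index together with $P$. Each row and each column thus has at most $L$ nonzero entries, of modulus $1/M$. Hence $\|K_1\|,\|K_2\|\le L/M\le\sqrt{L/M}$.

In $K_3$, a column index determines $P'$, then $u=w'+a'$, and then $a=w+u$. Two rows have disjoint supports unless they share $a$ and $B$. If they share both and are distinct, their inner product is a multiple of the sum in Eq.~(\ref{eq:orth}), because the admissible $P'$ depend only on $a$. So the rows are orthogonal. Each has at most $LM$ nonzero entries, which gives $\|K_3\|\le\sqrt{L/M}$. The same argument applies to the columns of $K_4$.

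There are at most $L^2|H|$ triples, so $\|K_j\|_2^2\le L^2$. Therefore $\|K_j\|_{2p}^{2p}\le L^2(L/M)^{p-1}=LM(L/M)^p$ for each $j$.
\end{proof}

We return to the explicit signs. Expand $\|Y\|_{2p}^{2p}=\tr(YY^\dagger)^p$ in the signs and replace every square by $1$. The constant term is the expectation in Lemma~\ref{lem:chaos}. Every other monomial is one of the functions $\sigma_S$ of Lemma~\ref{lem:signs}.

By Eq.~(\ref{eq:entry}), the absolute values of the coefficients sum to at most $\tr(\bar Y\bar Y^\dagger)^p$, where $\bar Y_{ii'}=|B\cap B'|/M$. This matrix has at most $LM$ rows, and its row and column sums are at most $L$. The trace is thus at most $LM\cdot L^{2p}$. For $\zeta$-biased $z$ we conclude that
\[
\E\|Y_{kk'}(z)\|_{2p}^{2p}\le4LM\Bigl(\frac{16p^2L}M\Bigr)^p+LM\Bigl(\frac LM\Bigr)^{2p}\le5M^2\Bigl(\frac{16p^2L}M\Bigr)^p .
\]
Markov's inequality, $p\ge4$ and Eq.~(\ref{eq:M}) now give
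\[
\Pr\bigl[\|Y_{kk'}(z)\|>\eta\bigr]\le5L^2\Bigl(\frac ML\Bigr)^{2-p}\Bigl(\frac{16p^2}{\eta^2}\Bigr)^p\le5L^2\Bigl(\frac ML\Bigr)^{-p/2}\Bigl(\frac{16p^2}{\eta^2}\Bigr)^p\le5\Bigl(\frac\beta{5D}\Bigr)^{p/2}\le\frac\beta D .
\]
This proves Proposition~\ref{prop:gram}. \qed

\section{Unique quantum list decoding}\label{app:main}

\subsection{Amplitude amplification}

The Kraus operator for success in Algorithm~\ref{alg} is the contraction $R=J_1^\dagger[(2\Pi_0-I)(I-2\Pi_1)]^\tau J_0$.

\begin{lemma}\label{lem:AA}
We have $RT=f(G)$ for a real function $f$ with $|f(x)-1|\le4|x-1|$ on the spectrum of $G$.
\end{lemma}
\begin{proof}
Equation~(\ref{eq:J}) gives $J_0^\dagger J_1=\sin\theta_0\,T$. Let $\varsigma>0$ be a singular value of $T$, with unit vectors satisfying $Ty=\varsigma y'$ and $T^\dagger y'=\varsigma y$. Define $\theta\in(0,\pi/2]$ by $\sin\theta=\varsigma\sin\theta_0$. Then $\Pi_1J_0y'=\sin\theta\,J_1y$ and $\Pi_0J_1y=\sin\theta\,J_0y'$. On the span of $J_0y'$ and $J_1y$, the two reflections compose to the Grover rotation by $2\theta$. Hence $Ry'=\sin((2\tau+1)\theta)\,y$. This proves $RT=f(G)$ with $f(\varsigma^2)=\varsigma\sin((2\tau+1)\theta)$ and $f(0)=0$.

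Since $\theta_0\le\pi/6$, concavity shows that the chord of the sine between $\theta_0$ and $\theta$ has slope at least $3/(2\pi)$. So $|\theta-\theta_0|\le\frac{2\pi}3\theta_0|\varsigma-1|$. As $(2\tau+1)\theta_0=\pi/2$, we get $1-\sin((2\tau+1)\theta)\le\frac{\pi^2}3|\varsigma-1|$. Therefore
\[
|f(\varsigma^2)-1|\le|\varsigma-1|\Bigl(1+\frac{\pi^2}3\varsigma\Bigr)\le4|\varsigma^2-1| . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose first that $\ell>C_2\kappa/\alpha$, and use the tag of Eq.~(\ref{eq:V}). Its length and its encoding time were bounded in the End Matter. Here $D\le L^{1/p+\alpha}\le L^{2\alpha}$. Thus $\tau=O(\sqrt{DL})=O(L^{1/2+\alpha})$, and the decoder runs in time $\poly(n,L)$. It remains to bound the error.

Fix an attack and an input state, possibly entangled with a reference. Let $\ket\phi=\sum_c\ket c\ket{\phi_c}$ purify the state after $\mathcal W$. The probabilities $\|\phi_c\|^2$ satisfy Eq.~(\ref{eq:spread}) for some $\zeta$-biased $\nu$. From now on $T$, $G$ and $R$ denote direct sums over the syndrome, and they act trivially on the environment and the purifying system.

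\emph{Step 1: the received state.} Fix the sender's coin $k$. For $P=X^aZ^b\in\Lambda_s$, let $\hat P=X^aZ^{\hat b}$ be the leader of its class. Since $b+\hat b\in H_k^\perp$, we have $PV_k\ket c=(-1)^{(b+\hat b)\cdot\iota_k(c)}\hat PV_k\ket c$. By Eq.~(\ref{eq:attack}), the state after the attack is the unit vector $T\ket\xi$, where
\[
\ket\xi=\sum_c\ket c\ket{\phi_c}\ket{e(c)},\qquad\ket{e(c)}=\sum_s\sum_{P\in\Lambda_s}(-1)^{(b+\hat b)\cdot\iota_k(c)}\ket{k,\hat P}\ket s\ket{e_{s,P}} .
\]
Average the first identity of Eq.~(\ref{eq:TP}) over $z\in\iota_k(c)+H_k$. The cross terms between different classes vanish, and what remains is $\|e(c)\|^2=1$. In particular $\|\xi\|=1$.

Let $\ket{e_0}$ be the part of $\ket{e(c)}$ that comes from the leaders themselves. It does not depend on $c$, and $\|e_0\|\le1$ by Eq.~(\ref{eq:TP}). Put $\ket{\xi_0}=\ket\phi\ket{e_0}$. Let $W_k$ be the sum of $\|e_{s,P}\|^2$ over all $s$ and all $P\in\Lambda_s$ that are not $k$-leaders. The vectors $e_{s,P}$ do not depend on $k$, so Proposition~\ref{prop:leaders} gives $\E_kW_k\le2\beta$.

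The function $F(c)=\|e(c)-e_0\|^2$ takes values in $[0,4]$, and different classes contribute orthogonal vectors to $e(c)-e_0$. Within one class, the characters $c\mapsto(-1)^{(b+\hat b)\cdot\iota_k(c)}$ are distinct, because $H_k$ and the image of $\iota_k$ span $\F_2^N$. Under $\nu$, each cross term thus acquires a factor of modulus at most $\zeta$. The Cauchy--Schwarz inequality gives $\E_\nu F\le(1+L\zeta)W_k\le2W_k$. Applying Eq.~(\ref{eq:spread}) to $F/4$ and averaging over $k$, we find
\begin{equation}\label{eq:step1}
\E_k\|\xi-\xi_0\|^2\le4\delta+2^\Delta\cdot4\beta=8\delta .
\end{equation}

\emph{Step 2: removing the bad columns.} For a given syndrome, call the column $PV_k\ket c$ \emph{bad} if $\|Y_{kk'}(z)\|>\eta$ for some $k'$, where $z$ is any point of its support $a+\iota_k(c)+H_k$.

Fix $s$, $k$ and the leader $P$. Draw $c\sim\nu$ and then $z$ uniformly from this support. The point $z$ is $\zeta$-biased: a character that is nontrivial on $H_k$ has mean zero, and any other nontrivial character is, up to sign, a nontrivial character of $c$. By Proposition~\ref{prop:gram} and a union bound over $k'$, the column is bad with $\nu$-probability at most $\beta$.

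Let $\ket{\xi_1}$ be $\ket{\xi_0}$ with its components on bad columns deleted. Equations~(\ref{eq:spread}) and~(\ref{eq:TP}) give
\begin{equation}\label{eq:step2}
\|\xi_0-\xi_1\|^2=\sum_s\sum_{P\text{ leader}}\|e_{s,P}\|^2\sum_{c:\,PV_k\ket c\text{ bad}}\|\phi_c\|^2\le\delta+2^\Delta\beta=2\delta .
\end{equation}
The vector $\xi_1$ has coin $k$ and norm at most one. For each $k'$ it vanishes on every block with $\|Y_{kk'}(z)\|>\eta$. The component of $(G-I)\xi_1$ with coin $k'$ therefore has norm at most $\eta$, and
\begin{equation}\label{eq:fix}
\|(G-I)\xi_1\|\le\sqrt D\,\eta\le\delta .
\end{equation}

\emph{Step 3: the output.} The successful branch of the decoder is $\ket o=RT\ket\xi=f(G)\ket\xi$. It has norm at most one, since $R$ is a contraction and $\|T\xi\|=1$. Lemma~\ref{lem:AA} and Eq.~(\ref{eq:fix}) give $\|(f(G)-I)\xi_1\|\le4\delta$. As $f(G)$ is Hermitian,
\begin{align*}
\operatorname{Re}\braket{\xi_0|o}&\ge\operatorname{Re}\braket{\xi_1|o}-\|\xi_0-\xi_1\|\\
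&\ge\operatorname{Re}\braket{\xi_1|\xi}-4\delta-\|\xi_0-\xi_1\|\\
&\ge1-\|\xi-\xi_0\|-2\|\xi_0-\xi_1\|-4\delta .
\end{align*}
By Eqs.~(\ref{eq:step1}) and~(\ref{eq:step2}), the mean over $k$ is at least $1-\sqrt{8\delta}-2\sqrt{2\delta}-4\delta\ge1-10\sqrt\delta$.

Now discard the hypothesis, the syndrome and the environment. Because $\ket{\xi_0}=\ket\phi\ket{e_0}$ with $\|e_0\|\le1$, the resulting state $\rho_{\rm out}$, averaged over $k$, satisfies
\[
\bra\phi\rho_{\rm out}\ket\phi\ge\E_k|\braket{\xi_0|o}|^2\ge1-20\sqrt\delta=1-\epsilon^2 .
\]
Its trace distance from $\ket\phi$ is at most $\epsilon$, and undoing $\mathcal W$ cannot increase that distance. The input and the attack were arbitrary, so Eq.~(\ref{eq:error}) holds.

\emph{Short lists.} Suppose finally that $\ell\le C_2\kappa/\alpha$. Let $m'$ be the least even integer with $2\sqrt{3n}\,2^{-m'/4}\le\delta/L$. Then $m'=O(\kappa/\alpha)$, and $m'\le n$ for large $C$. Pad the message with zeros to a multiple of $m'$ qubits and apply the isometry $V$ of Fact~\ref{f:PMD}. The tag has fewer than $2m'$ qubits, which satisfies Eq.~(\ref{eq:main}).

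Run Algorithm~\ref{alg} with $D=1$, with every list member as a leader, and with the padding in place of $\mathcal W$. The diagonal blocks of $G-I$ vanish and the others have norm at most $\delta/L$. So $\|G-I\|\le\delta$, and Step~3 applies with $\xi=\xi_0=\xi_1$. Here $\tau=O(\sqrt L)$. \qed

\section{Lower bounds}\label{app:lower}

In this appendix $K=2^n$ and $q=2^m$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the outer code with no stabilizers. Let $P_1,\dots,P_L$ be independent uniform Pauli operators on $N$ qubits, and let the channel apply $P_i$ for a uniform index $i$. Send a uniform basis state $\ket x$ and measure the output. The result differs from $x$ with probability at most $\epsilon$.

Each encoded state is a mixture of pure states. By averaging, we can fix the key and unit vectors $v_x\in\mathbb C^{Kq}$ such that
\begin{equation}\label{eq:guess}
\E\,\|(I-O_x)^{1/2}P_iv_x\|^2\le\epsilon .
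\end{equation}
The mean is over $x$, $i$ and the list. The measurement $\{O_x\}$ depends on the list, and the vectors $v_x$ do not.

We first make the $v_x$ orthonormal. For some list and some $i$, the measurement $O'_x=P_i^\dagger O_xP_i$ has $\sum_xv_x^\dagger O'_xv_x\ge K(1-\epsilon)$. The matrix with columns $O'_xv_x$ is a contraction, since $\sum_x|v_x^\dagger O'_xy|^2\le\sum_xy^\dagger O'_xy=\|y\|^2$ for all $y$. So the matrix $V$ with columns $v_x$ has $\|V\|_1\ge K(1-\epsilon)$. An isometry $V'$ from its polar decomposition satisfies $\|V-V'\|_2^2=2K-2\|V\|_1\le2K\epsilon$. Replace $V$ by $V'$. By the triangle inequality, Eq.~(\ref{eq:guess}) now holds with $(1+\sqrt2)^2\epsilon\le6\epsilon$ on the right.

Put $A_x=\sum_iP_iv_xv_x^\dagger P_i^\dagger$ and $B_x=\sum_{x'\ne x}A_{x'}$. Both $\sum_x\tr A_x(I-O_x)$ and $\sum_x\tr B_xO_x$ have mean at most $6\epsilon KL$. We bound their sum from below by the method of Nussbaum and Szko{\l}a~\cite{NS}. Let $A,B\ge0$ have eigenvalues $\lambda_a,\mu_b$ and eigenbases $\ket a,\ket b$. For $0\le O\le I$,
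\[
\tr A(I-O)+\tr BO\ge\sum_{a,b}\bigl(\lambda_a|\bra b(I-O)\ket a|^2+\mu_b|\bra bO\ket a|^2\bigr)\ge\frac12\sum_{a,b}\frac{\lambda_a\mu_b}{\lambda_a+\mu_b}|\braket{b|a}|^2,
\]
where $0/0=0$. Apply this to each $x$, and use the Cauchy--Schwarz inequality jointly over $a,b,x$ and the list. The result is
\begin{equation}\label{eq:CS}
24\,\epsilon KL\ge\frac{\bigl(\E\sum_x\tr A_xB_x\bigr)^2}{\E\sum_x\tr A_xB_x(A_x+B_x)} .
\end{equation}

To evaluate the traces, fix $x$ and write $a_i=P_iv_xv_x^\dagger P_i^\dagger$, $\pi_i=P_iVV^\dagger P_i^\dagger$ and $b_i=\pi_i-a_i$. Then $A_x=\sum_ia_i$, $B_x=\sum_ib_i$ and $a_ib_i=0$. A uniform Pauli conjugation is completely depolarizing, so for $i\ne j$ we have $\E\tr a_ib_j=\vartheta:=(K-1)/(Kq)\ge1/(2q)$. Likewise $\E\tr a_ib_j\pi_l$ equals $\vartheta$ if $l\in\{i,j\}$ and $\vartheta/q$ otherwise. Equation~(\ref{eq:CS}) becomes
\[
24\,\epsilon\ge\frac{(L-1)\vartheta}{2+(L-2)/q}\ge\frac{L-1}{2(2q+L)} .
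\]
Using $L\le2(L-1)$ and $\epsilon\le1/192$, we obtain $2q\ge(L-1)\bigl(\frac1{48\epsilon}-2\bigr)\ge\frac{L-1}{96\epsilon}$. The theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:classical}}

Let $\mu_x$ be the law of the codeword for the message $x$, and let $S_x$ consist of its $\lfloor L/2\rfloor$ most likely values, or of all values if there are fewer. Suppose that two messages $x,x'$ have $\mu_x(S_x)\ge1/2$ and $\mu_{x'}(S_{x'})\ge1/2$. Take $S_x\cup S_{x'}$ as the error set. When $x$ is sent, add an error drawn from $\mu_{x'}$ conditioned on $S_{x'}$, and do the symmetric thing when $x'$ is sent. Both received laws dominate one half of the same convolution. The two error probabilities then sum to at least $1/2$, which contradicts $\epsilon<1/4$.

So there are $K-1$ messages for which the restriction $\mu'_x$ of $\mu_x$ to the complement of $S_x$ has mass above $1/2$. Each of its point masses is at most $2/L$. Draw $L$ independent uniform errors, and let $\nu_x$ be the average of the corresponding translates of $\mu'_x$. Then
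\[
\E\|\nu_x\|_2^2\le\frac2{L^2}+\frac1{Kq}.
\]
Let $d_x(z)$ be the probability that the decoder outputs $x$ on input $z$. We have $\langle d_x,\nu_x\rangle\ge1/2-\epsilon\ge1/4$ and $\sum_x\|d_x\|_2^2\le Kq$. Summing over these $K-1$ messages, applying the Cauchy--Schwarz inequality and taking the mean gives
\[
\Bigl(\frac{K-1}4\Bigr)^2\le Kq\,(K-1)\Bigl(\frac2{L^2}+\frac1{Kq}\Bigr).
\]
Hence $q\ge L^2(K-17)/(32K)\ge L^2/64$, because $K\ge64$. \qed

\end{document}
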